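# A Design-Optimal Error Bound for Robust Regression with Sparse Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Song and Wang bound the error of their Self-scaled Approximate $\ell_0$ Regularization Model (SARM) under the Restricted Isometry Property (RIP). With $m$ samples, noise level $\sigma$ and their tuning, that bound is at least of order $\sigma\sqrt m$. We determine the best possible error for each individual RIP design with $n$ features and $k$ adversarial outliers, up to a factor $\sqrt{\log n}$ and a constant depending on the RIP constant. It is $\sigma W$, where $W$ is a Gaussian width defined by the design and $k$. A two-stage estimator attains this bound with no logarithmic loss. For SARM itself we replace $m$ by $k$ in the error bound, and we show that SARM and Huber regression can miss the optimum by a power of $n$. For sub-Gaussian noise with dependent entries, we determine the minimax error of every identifiable design up to absolute constants.

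**Keywords:** robust regression · outliers · Restricted Isometry Property · minimax error · Gaussian width

## 1 Introduction

Linear regression with outliers is described by
$$y=Xw^\circ+e+z^\circ,\qquad \|z^\circ\|_0\le k. \tag{1}$$
Here $X\in\mathbb R^{m\times n}$ is a known full-rank matrix, $w^\circ$ is the parameter, $e$ is the inlier noise and $k\ge1$. The positions and values of the outliers $z^\circ$ may depend on $X$, $w^\circ$ and $e$. As in [1], the design is preconditioned so that $X^TX=I$.

Theorem 4 of Song and Wang [1] bounds the error of the global minimizer of SARM by a quantity of order at least $\sqrt{m\delta}$, where $\delta$ is the regularization parameter. Besides RIP, it assumes that the minimizers are unique and stay in a compact set. Their tuning $\delta=6\sigma^2$ gives the order $\sigma\sqrt m$, while least squares on clean data has error $\sigma\sqrt n$. We ask what the true error is for a given design.

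Earlier work on this question follows three directions.

The first is sparse signal recovery [2–5]. It gives errors proportional to a norm of $e$, or of order $\sigma\sqrt{n+k\log m}$. These bounds depend on the design only through constants of RIP type.

The second is robust statistics, mainly for random designs. For Gaussian designs, Huber regression attains $\sigma(\sqrt n+k/\sqrt m)$ up to logarithms [6, 7], and regression depth removes the logarithms under Huber contamination [8]. Optimal rates for a related response-contamination model appear in [9]. These rates do not describe a general fixed design.

The third is decision theory. Moduli of continuity control contamination bias [10] and the estimation of one linear functional over a convex class [11]. Robust tests give Hellinger bounds for arbitrary designs [12]. Closest to our construction are the polyhedral estimates of Juditsky and Nemirovski [13], extended to sparse contamination in [14]. To our knowledge, none of these works gives matching bounds for every RIP design in (1).

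Our contributions are the following.

1. We bound the error of SARM by a multiple of $\sqrt{k\delta}$, without uniqueness or compactness assumptions (Theorem 2).
2. Our main result identifies the minimax error of every RIP design up to $\sqrt{\log n}$ (Theorem 3). For a single coefficient and $k\ge n$, it is sharp up to constants. The classical upper and lower benchmarks can each be off by a power of $n$.
3. For dependent sub-Gaussian noise, we identify the minimax error with no logarithmic gap and no dependence on the RIP constant (Theorem 7).

These results are statistical. As with the global minimizer in [1], no polynomial-time algorithm is claimed.

Section 2 constructs the estimator, Section 3 states the results, and Section 4 compares them with earlier bounds. The longer proofs are in the appendices.

### 1.1 Notations

We write $\|\cdot\|$ for the Euclidean norm and $a\circ b$ for the entrywise product. The vector $a_T$ is $a$ with its entries outside $T$ set to zero. Scalar functions act entrywise. Throughout, $G\sim N(0,I_m)$, and $I(\cdot\,;\cdot)$ is mutual information in nats. The letters $c,C$ denote positive absolute constants.

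The loss is $\|B(\hat w-w^\circ)\|$ for a nonzero $B\in\mathbb R^{d\times n}$ with $d\le n$. The choice $B=I$ is the loss in [1]. Other choices give the error before preconditioning, or the error in one coefficient.

We consider three noise classes.

1. $\mathcal G$: the single law $N(0,\sigma^2I_m)$.
2. $\mathcal I$: i.i.d. symmetric entries with $\mathbb Ee_i^2\le\sigma^2$ and $\mathbb Ee_i^4\le3\sigma^4$.
3. $\mathcal S$: all $\sigma$-sub-Gaussian vectors, that is, $\mathbb E\exp\langle a,e\rangle\le\exp(\sigma^2\|a\|^2/2)$ for all $a$.

The minimax error over a class $\mathcal E$ is
$$\mathcal R(\mathcal E)=\inf_{\hat v}\ \sup\ \big(\mathbb E\|\hat v(y)-Bw^\circ\|^2\big)^{1/2}.$$
The supremum runs over $w^\circ$ and all joint laws of $(e,z^\circ)$ with noise in $\mathcal E$ and $\|z^\circ\|_0\le k$. The design is fixed.

## 2 From SARM to a Design-Adapted Estimator

### 2.1 SARM and Its Limitations

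**Definition 1 (RIP, as in [2]).** Let $\mu_s$ be the least $\mu$ such that
$$(1-\mu)(\|w\|^2+\|z\|^2)\le\|Xw+z\|^2\le(1+\mu)(\|w\|^2+\|z\|^2)$$
for all $w$ and all $s$-sparse $z$. Equivalently, $\mu_s=\max\{\|(Xu)_T\|:\|u\|=1,\ |T|\le s\}$.

Our only assumption on the design is
$$\theta:=1-\mu_{2k}^2>0.$$
It is necessary for identifying $w^\circ$, since otherwise some nonzero $Xu$ is $2k$-sparse.

**Remark 1.** In [1], RIP is printed for $[I,X^T]$ at an order exceeding $n+2k$. That matrix has $(n+1)$-sparse null vectors, so we read the hypothesis as one on $[X,I]$. In this form it implies $\theta>0$.

SARM minimizes $\frac12\|y-Xw-z\|^2+\delta\|z/S(y-Xw)\|_1$, where $S(r)=|r|$ for $|r|\ge\sqrt\delta$ and $S(r)=(r^2+\delta)/(2\sqrt\delta)$ otherwise. Eliminating $z$ by soft thresholding leaves
$$J(w)=\sum_i\rho\big((y-Xw)_i\big),\qquad \rho(r)=\begin{cases}r^2/2,&|r|\le\sqrt\delta,\\ \delta-\delta^2/(2r^2),&|r|>\sqrt\delta.\end{cases}$$
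The score $\psi=\rho'$ is odd and 3-Lipschitz, and $|\psi(r)|\le\min(|r|,\sqrt\delta)$. Put
$$\gamma=\max\{\|(Xu)_T\|_1:\|u\|=1,\ |T|\le k\}\le\sqrt k.$$

**Proposition 1.** *For any noise in $\mathcal I$ there are outliers such that every measurable choice $\hat w$ of a critical point of $J$ has $\mathbb E\|\hat w-w^\circ\|\ge\gamma\sqrt\delta/3$.*

*Proof.* Let $(u,T)$ attain $\gamma$, and choose $z^\circ$ on $T$ so that $e_i+z_i^\circ=\sqrt\delta\,\mathrm{sign}((Xu)_i)$. Then $\langle u,X^T\psi(y-Xw^\circ)\rangle$ has mean $\gamma\sqrt\delta$. The map $w\mapsto X^T\psi(y-Xw)$ is 3-Lipschitz and vanishes at $\hat w$. ∎

The same argument applies to Huber regression with threshold $\sqrt\delta$. Both methods test a direction $u$ by correlating the scores with $Xu$, which may be concentrated on a few rows.

### 2.2 Model Formulation and Algorithm Design

We therefore choose the test vectors to suit the design.

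**Definition 2.** A finite set $F=-F\subset\mathbb R^m$ is *admissible* if $\max_{f\in F}\langle f,Xu\rangle\ge\|Bu\|$ for all $u$. Define
$$W=W(X,k,B)=\inf_{F\text{ admissible}}\Big\{\mathbb E\max_{f\in F}\langle f,G\rangle+k\max_{f\in F}\|f\|_\infty\Big\}.$$

The first term accounts for the noise and the second for the outliers.

A nearly optimal set comes from a convex program. Fix a symmetric $1/2$-net $\mathcal N$ of the unit sphere of $\mathbb R^d$ with $|\mathcal N|\le10^d$. Then $\max_{v\in\mathcal N}\langle v,x\rangle\ge\|x\|/2$ for all $x$. Let
$$\Phi=\min\Big\{\mathbb E\max_{v\in\mathcal N}\big[\langle f_v,G\rangle+k\|f_v\|_\infty\big]:\ X^Tf_v=B^Tv\text{ for all }v\Big\}. \tag{2}$$
The objective dominates both $\mathbb E\max_v\langle f_v,G\rangle$ and $k\max_v\|f_v\|_\infty$, so the minimum is attained. It is convex and invariant under $(f_v)\mapsto(-f_{-v})$, so we may fix a minimizer with $f_{-v}=-f_v$. We have
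$$\Phi\le W\le4\Phi. \tag{3}$$
The upper bound holds because $\{2f_v\}$ is admissible. For the lower bound, if $F$ is admissible, separation gives $B^Tv\in X^T\operatorname{conv}F$, so (2) has a feasible family inside $\operatorname{conv}F$.

Set $\lambda=\max_v\|f_v\|_\infty$, $s=2\sigma/\theta$ and $\phi(r)=s\tanh(r/s)$.

> **Algorithm 1.**
>
> **Stage 1.** Let $(\tilde w,\tilde T)$ minimize $\max_{|T'|\le k}\|X^T(y-Xw)_{(T\cup T')^c}\|$ over $w$ and $|T|\le k$. If $k<n$, return $\hat w=\tilde w$.
>
> **Stage 2.** Otherwise return a minimizer $\hat w$ of
> $$D(w)+\frac{2\lambda}{s}\|w-\tilde w\|^2,\qquad D(w)=\max_{v\in\mathcal N}\langle f_v,\phi(y-Xw)\rangle.$$

Both objectives are continuous and coercive in $w$, and we choose minimizers measurably. Stage 1 follows the resilience principle of [15]. Stage 2 combines polyhedral estimation [13] with ideas from bounded-influence and projection estimators [16, 17].

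## 3 Theoretical Analysis

### 3.1 Error Bound for SARM

**Theorem 2.** *Let $e\sim N(0,\sigma^2I)$, $t>0$ and $N=n\log(3m/n)+t$. Suppose that $\delta\ge C\theta^{-2}\sigma^2(1+N/k)$. With probability at least $1-\exp(-t)$, for all $k$-sparse $z^\circ$, SARM has a global minimizer, and every global minimizer satisfies*
$$\|w-w^\circ\|\le6\sqrt{k\delta}/\theta.$$

### 3.2 The Optimal Error Bound

**Theorem 3 (Main theorem).** *Suppose that $B=I$ or $k\ge n$. For every design with $\theta>0$,*
$$\frac{c\,\theta\,\sigma W}{\sqrt{\log(2d)}}\ \le\ \mathcal R(\mathcal G)\ \le\ \mathcal R(\mathcal I)\ \le\ \frac{C\sigma W}{\theta}.$$
*Algorithm 1 attains the upper bound. If $k\ge n$, the factor $\theta$ in the lower bound can be removed.*

The proof has three steps.

**STEP 1 (Analysis of the Two Stages).**

**Proposition 4.** *Let the noise belong to $\mathcal I$.*

1. *Stage 1 satisfies $(\mathbb E\|\tilde w-w^\circ\|^4)^{1/4}\le C\sigma\sqrt{n+k}/\theta$.*
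2. *Let $k\ge n$. There is a function $Z$ of $e$ with $\|Z\|_{L^2}\le CsW$ such that Stage 2, run from any $\tilde w$, satisfies*
$$\|B(\hat w-w^\circ)\|\le Z+\frac{CW}{ks}\|\tilde w-w^\circ\|^2.$$

**STEP 2 (A Dual Description of $W$).**

**Proposition 5.** *There are a random variable $U\in\mathcal N$, coupled with $G$, and vectors $w_U$ determined by $U$, such that*
$$\big\|Xw_U-\mathbb E[G\mid U]\big\|_1\le k\quad\text{a.s.},\qquad \mathbb E\|Bw_U\|\ge W/4.$$

**STEP 3 (From the Dual Solution to a Hard Prior).** Define the modulus
$$\omega(r)=\max\{\|Bw\|:\ Xw=b+\xi,\ \|b\|_1\le k,\ \|\xi\|\le r\}.$$

**Proposition 6.** *We always have $\mathcal R(\mathcal G)\ge c\sigma\omega(1)$. If $k\ge d$, then $\mathcal R(\mathcal G)\ge c\sigma W/\sqrt{\log(2d)}$.*

The law of $w_U$ need not itself be a hard prior, because the data may reveal much of $U$. We instead use conditional expectations of $w_U$ given limited information about $U$, and show that one of $O(\log 2d)$ information levels is hard.

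**Remark 2.** SARM can replace Stage 1. If $k\ge N$ and $\delta$ is the least value allowed in Theorem 2, Proposition 4 gives error at most $Z+C\sigma W/\theta^3$ on the event of that theorem.

**Remark 3.** For one coefficient $\beta^Tw^\circ$ and $k\ge n$, Theorem 3 and (3) give, up to factors depending only on $\theta$,
$$\mathcal R(\mathcal G)\asymp\sigma\min\{\|f\|+k\|f\|_\infty:\ X^Tf=\beta\}.$$
Deleting the second term gives the Gauss–Markov formula.

### 3.3 Dependent Noise

Let $W_0$ be the infimum of $\mathbb E\max_{f\in F}\langle f,G\rangle$ over finite sets $F=-F$ such that
$$\max\{\langle f,Xu\rangle:f\in F,\ f_T=0\}\ge\|Bu\|\quad\text{for all }u\text{ and all }|T|\le2k. \tag{4}$$

**Theorem 7.** *For every $k$, every $B$ and every design with $\theta>0$,*
$$\sigma W_0/4\le\mathcal R(\mathcal S)\le C\sigma W_0.$$

## 4 Comparison with Earlier Bounds

In this section $B=I$.

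**Proposition 8.** *We have*
$$c\big(\sqrt n+\omega(1)\big)\le W\le C\,\omega(\sqrt n)\le\frac C\theta(\sqrt n+\gamma).$$

The left side combines the parametric and two-point lower bounds. The term $\omega(\sqrt n)$ is the modulus at the usual testing radius in dimension $n$. The right side is the benchmark for Huber-type estimators, for which Proposition 1 shows that $\gamma$ is unavoidable.

There are two broad cases with no logarithmic gap. Both follow from Propositions 6 and 8, the upper bound in Theorem 3, and the clean-data bound $\mathcal R(\mathcal G)\ge\sigma\sqrt n$.

- If $k\le n$, then $\mathcal R(\mathcal G)\asymp\sigma\sqrt n$, with constants depending on $\theta$.
- Suppose $\|Xu\|_1\ge\kappa\sqrt m\|u\|$ for all $u$. Then $k/\sqrt m\le\omega(r)\le(k/\sqrt m+r)/\kappa$. Hence $\mathcal R(\mathcal G)\asymp\sigma(\sqrt n+k/\sqrt m)$, with constants depending on $\theta$ and $\kappa$. This is the rate of [8].

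In general, none of the classical quantities determines the error.

**Example 9.** Let $n\ge2$, $k=n^3$ and $1\le j\le n$. Take disjoint row sets $I_l,J_l$ for $l\le n$, with $|I_l|=4k$ and $|J_l|=k^2$. Let column $l$ of $X$ be
$$\sqrt{\frac{1-1/n}{4k}}\,\mathbf 1_{I_l}+\frac{\mathbf 1_{J_l}}{k\sqrt n}\quad(l\le j),\qquad\qquad \frac{\mathbf 1_{J_l}}k\quad(l>j).$$
The columns are disjointly supported unit vectors with squared entries at most $1/(4k)$, so $\theta\ge1/2$. The orders of magnitude are:

| $\sqrt m$ | $\sqrt n+\gamma$ | $\omega(\sqrt n)$ | $W$ | $\sqrt n+\omega(1)$ |
|---|---|---|---|---|
| $n^{7/2}$ | $n^{3/2}$ | $n$ | $\sqrt{jn}$ | $\sqrt n$ |

The first column of $X$ shows that $\gamma\asymp\sqrt k$. For the upper bounds, take $f_v=\sum_lv_la_l\mathbf 1_{J_l}/k$, with $a_l=\sqrt n$ for $l\le j$ and $a_l=1$ otherwise. Then $X^Tf_v=v$, and both $\|f_v\|$ and $k\|f_v\|_\infty$ are at most $\sqrt n$ for unit $v$. This gives $\omega(r)\le(1+r)\sqrt n$ and $\Phi\le\|a\|+\sqrt n\le3\sqrt{jn}$.

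A multiple of the first coordinate vector gives $\omega(r)\ge r\sqrt n/2$ for $r\le n$. Finally, let $\varepsilon_l=\mathrm{sign}\langle G,\mathbf 1_{J_l}\rangle$ for $l\le j$ and $w=\sqrt{2n/\pi}\,(\varepsilon,0)$. Then $\|Xw-\mathbb E[G\mid\varepsilon]\|_1\le2k$. Testing against an admissible set and applying Jensen's inequality gives $\sqrt{2jn/\pi}\le2W$.

For $j=1$, Algorithm 1 has error $O(\sigma\sqrt n)$, while SARM with any $\delta\ge\sigma^2$ has error at least $c\sigma n^{3/2}$. For $j=n$, our lower bound exceeds the classical one by a factor of order $\sqrt{n/\log n}$.

## 5 Conclusion

RIP guarantees that $w^\circ$ can be estimated, and $W$ determines how accurately. We have not settled whether the factor $\sqrt{\log(2d)}$ in Theorem 3 can be removed, nor for which designs the optimal error can be reached in polynomial time.

## Appendix A: Proof of Theorem 2

### A.1 Standard Tools

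Besides symmetrization and Gaussian concentration, the appendices use three facts.

**(T1) Contraction** [20, Theorem 4.12]. Let $\varepsilon_i$ be independent random signs, let $A$ be bounded, and let $\varphi_i$ be 1-Lipschitz with $\varphi_i(0)=0$. For $p\ge1$,
$$\Big\|\sup_{a\in A}\Big|\sum\varepsilon_i\varphi_i(a_i)\Big|\Big\|_{L^p}\le2\Big\|\sup_{a\in A}\Big|\sum\varepsilon_ia_i\Big|\Big\|_{L^p}.$$

**(T2) Talagrand's comparison** [21, Section 2.10]. If $e$ is $\sigma$-sub-Gaussian and $F=-F$ is finite, then $\|\max_F\langle f,e\rangle\|_{L^2}\le C\sigma\,\mathbb E\max_F\langle f,G\rangle$.

**(T3) Information bound** (compare [18]). For any $V$, $\mathbb E\|\mathbb E[G\mid V]\|^2\le2I(G;V)$. Indeed, by the Donsker–Varadhan formula, a law with mean $a$ has relative entropy at least $\|a\|^2/2$ from $N(0,I)$.

### A.2 Proof of the Error Bound

Put $\eta=\theta/10$. For $h=X(w^\circ-w)$, let $T=\{i:|h_i|>\sqrt\delta/2\}$ and $\Delta_i=\rho(h_i+e_i)-\rho(e_i)$.

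On $T$ we have $\rho(h_i)\ge\delta/8$, and therefore
$$\Delta_i\ge\rho(h_i)-\sqrt\delta|e_i|-e_i^2/2\ge(1-\eta)\rho(h_i)-3e_i^2/\eta. \tag{5}$$
Off $T$, we have $\Delta_i=\psi(e_i)h_i+h_i^2/2$ when $|e_i|\le\sqrt\delta/2$, and $\Delta_i\ge\psi(e_i)h_i-3h_i^2/2$ in every case. Hence
$$\Delta_i\ge\rho(h_i)+\psi(e_i)h_i-4h_i^2|e_i|/\sqrt\delta\qquad(i\notin T). \tag{6}$$

The set $T$ is determined by $2m$ half-spaces in $\mathbb R^n$, so it takes at most $(6m/n)^n$ values. For each value and each $r>0$, define
$$Z_{T,r}=\sup_a\sum_i\Big[-\psi(e_i)a_i+\frac{4a_i^2}{\sqrt\delta}\big(|e_i|-\mathbb E|e_i|\big)\Big].$$
The supremum is over $a=(Xu)_{T^c}$ with $\|a\|\le r$ and $\|a\|_\infty\le\sqrt\delta/2$.

These vectors lie in a subspace of dimension at most $n$. The linear part therefore has expected supremum at most $\sigma r\sqrt n$. By symmetrization and (T1), the other part has expected supremum at most $C\sigma r\sqrt n$. Also, $Z_{T,r}$ is $5r$-Lipschitz in $e$.

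Let $r_j=2^j\sigma\sqrt N/\eta$. By Gaussian concentration and a union bound, with probability at least $1-\exp(-t)$, all such $T$ and all integers $j\ge0$ satisfy
$$\|e_T\|^2\le C\sigma^2(|T|+N),\qquad Z_{T,r_j}\le C\sigma r_j\sqrt{N+j}\le\eta r_j^2/8+C\sigma^2N/\eta.$$

Work on this event and take the least $j$ with $r_j\ge\|h_{T^c}\|$. Sum (5) and (6), using $|T|\le8\sum_T\rho(h_i)/\delta$ and $\delta\ge C\sigma^2/\eta^2$. This gives
$$\sum_i\Delta_i\ge(1-2\eta)\sum_i\rho(h_i)-C\sigma^2N/\eta\ge(1-2\eta)\sum_i\rho(h_i)-\eta k\delta.$$
Each outlier changes one loss difference by at most $2\delta$. Thus $J(w)\le J(w^\circ)$ implies
$$(1-2\eta)\sum_i\rho(h_i)\le(2+\eta)k\delta.$$

Let $\tau=\delta/(2\eta)$. Since $\rho(r)$ is concave and nondecreasing in $r^2$, we have $\rho(r)\ge(1-\eta)\delta\min(r^2/\tau,1)$. Consequently
$$\sum_i\min(h_i^2/\tau,1)\le\frac{2+\eta}{1-3\eta}\,k\le(2+\theta)k.$$
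So $A=\{i:h_i^2>\tau\}$ has at most $(2+\theta)k$ elements, and $\|h_{A^c}\|^2\le3k\tau$. Comparing $h_A$ with its $2k$ largest entries gives
$$\|h_A\|^2\le(1+\theta/2)(1-\theta)\|h\|^2\le(1-\theta/2)\|h\|^2.$$
It follows that $\|h\|^2\le30k\delta/\theta^2$. The nonempty closed set $\{J\le J(w^\circ)\}$ is therefore compact, and all its points satisfy the stated bound. ∎

## Appendix B: Proof of Theorem 3

### B.1 Proof of Proposition 4

**Stage 1.** Let $E^*=\max_{|T|\le2k}\|X^Te_{T^c}\|$ and $T^\circ=\operatorname{supp}z^\circ$. The objective at $(w^\circ,T^\circ)$ is at most $E^*$. At the minimizer, take $T'=T^\circ$ and put $A=\tilde T\cup T^\circ$. Then
$$\big\|X^T\big(X(w^\circ-\tilde w)+e\big)_{A^c}\big\|\le E^*.$$
The Gram matrix of the rows outside $A$ is at least $\theta I$. Hence $\theta\|\tilde w-w^\circ\|\le2E^*$.

To bound $E^*$, set $\tau=\sigma/\sqrt{8k}$. For a unit vector $u$, $a=Xu$ and $|T|\le2k$,
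$$\langle a_T,e\rangle\le2k\tau+\sum_i(|a_ie_i|-\tau)_+.$$
Since $(|x|-\tau)_+\le x^2/(4\tau)$, the right side has mean at most $\sigma\sqrt{2k}$. By symmetrization and (T1), the supremum over $u$ of its centered version has $L^4$ norm at most $4(\mathbb E\|X^Te\|^4)^{1/4}$. Expanding the fourth moment gives $\mathbb E\|X^Te\|^4\le\sigma^4(n^2+2n)$.

As $E^*\le\|X^Te\|+\max_T\|X^Te_T\|$, we obtain $\|E^*\|_{L^4}\le C\sigma\sqrt{n+k}$.

**Stage 2.** We have $|\phi|\le s$, $0\le\phi'\le1$ and $|\phi''|\le1/s$. Also
$$\alpha:=\mathbb E\phi'(e_1)\ge1-\sigma^2/s^2\ge3/4.$$
Put $\zeta_i=\phi'(e_i)-\alpha$ and define
$$Z_1=\max_v\langle f_v,\phi(e)\rangle,\qquad Z_2=\lambda^{-1}\max_v\|X^T(f_v\circ\zeta)\|.$$
The entries of $\phi(e)$ are independent, centered and bounded by $s$. Thus (T2) and (3) give $\|Z_1\|_{L^2}\le CsW$.

For each $v$ and each unit $u$, the variable $\lambda^{-1}\langle f_v\circ\zeta,Xu\rangle$ is 1-sub-Gaussian. A union bound over $\mathcal N$ and a $1/2$-net of the sphere in $\mathbb R^n$ gives $\mathbb EZ_2^4\le Cn^2$.

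For any $w$, write $u=w^\circ-w$. Taylor's formula and the boundedness of $\phi$ yield
$$\phi(y-Xw)=\phi(e)+\alpha Xu+\zeta\circ Xu+b,\qquad\|b\|_1\le2sk+\frac{\|u\|^2}{2s}.$$
We have $\max_v\langle f_v,Xu\rangle\ge\|Bu\|/2$ and $Z_2\|u\|\le sZ_2^2/2+\|u\|^2/(2s)$. Since the family $(f_v)$ is symmetric, it follows that
$$\frac\alpha2\|Bu\|\le D(w)+Z_1+\lambda s\big(2k+Z_2^2/2\big)+\frac\lambda s\|u\|^2. \tag{7}$$

Apply (7) at $\hat w$, with $\|u\|^2\le2\|\hat w-\tilde w\|^2+2\|\tilde w-w^\circ\|^2$. Then compare the Stage 2 objective at $\hat w$ and at $w^\circ$, where $D(w^\circ)\le Z_1+2\lambda sk$. The result is
$$\frac\alpha2\|B(\hat w-w^\circ)\|\le2Z_1+\lambda s\big(4k+Z_2^2/2\big)+\frac{4\lambda}s\|\tilde w-w^\circ\|^2.$$
The claim follows from $\lambda\le W/k$ and $n\le k$. ∎

### B.2 Proof of Proposition 5

Writing an expected maximum as an optimum over couplings goes back to Fernique.

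**Lemma 1.** *Let $(K_u)$ be a finite family of nonempty convex subsets of $\mathbb R^m$, and let $g:\mathbb R^m\to\mathbb R$ be convex. Then*
$$\inf_{f_u\in K_u}\mathbb E\max_u\big[\langle f_u,G\rangle+g(f_u)\big]=\max_U\ \mathbb E\inf_{f\in K_U}\big[\langle f,\mathbb E[G\mid U]\rangle+g(f)\big],$$
*where $U$ ranges over random indices coupled with $G$.*

*Proof.* Put $p_u=\mathbb P(U=u)$ and $a_u=\mathbb E[G\mathbf 1_{U=u}]$. The attainable families $(p_u,a_u)$ form a compact convex set, being a continuous linear image of the weak-* compact set of conditional laws of $U$ given $G$. The expected maximum equals the maximum over this set of $\sum_u[\langle f_u,a_u\rangle+p_ug(f_u)]$.

This expression is linear in $(p,a)$ and convex in $(f_u)$, so Sion's minimax theorem exchanges the infimum and the maximum. The infimum then separates over $u$. The maximum is attained by upper semicontinuity. ∎

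Apply Lemma 1 to (2). Linear programming duality gives
$$\inf_{X^Tf=B^Tv}\big[\langle f,\xi\rangle+k\|f\|_\infty\big]=\max\{\langle v,Bw\rangle:\|Xw-\xi\|_1\le k\},$$
with value $-\infty$ if the right side is infeasible. Since $\Phi\ge0$, for the maximizing $U$ it is almost surely feasible at $\xi=\mathbb E[G\mid U]$. Let $w_U$ be an optimal solution. Then
$$\mathbb E\|Bw_U\|\ge\mathbb E\langle U,Bw_U\rangle=\Phi\ge W/4.\qquad∎$$

### B.3 Proof of Proposition 6

By scaling, take $\sigma=1$, and write $\mathcal R=\mathcal R(\mathcal G)$.

**Lemma 2.** *Suppose $Xw=b+\xi$ with $\|b\|_1\le k/4$. One can couple $e\sim N(0,I)$, $Y\sim N(\xi,I)$ and a $k$-sparse $z$ so that $\mathbb P(Xw+e+z\ne Y)\le\exp(-k)$.*

*Proof.* Couple $(Xw+e)_i$ and $Y_i$ maximally, independently over $i$. They differ with probability at most $|b_i|/\sqrt{2\pi}$, and these probabilities sum to at most $k/10$. The probability of at least $k$ differences is thus at most $(k/10)^k/k!\le\exp(-k)$. Take $z=Y-Xw-e$ if this vector is $k$-sparse, and $z=0$ otherwise. ∎

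**The two-point bound.** Let $w$ attain $\omega(1)$. Compare the parameter $0$ without outliers to the parameter $w/4$ with the outliers of Lemma 2. The two data laws are within total variation $\exp(-1)+1/10<1/2$. Le Cam's inequality gives
$$\mathcal R^2\ge\omega(1)^2/128. \tag{8}$$

**The multiscale bound.** Let $k\ge d$, and take $(G,U,w_U)$ from Proposition 5. Define
$$Q(t)=\sup\Big\{\mathbb E\big\|\mathbb E[Bw_U\mid V]\big\|^2:\ G\to U\to V\text{ is Markov},\ I(U;V)\le t\Big\}.$$
This is a rate–distortion quantity. See [19] for the use of such quantities in the study of Gaussian suprema.

Fix a feasible $V$, and put $\bar w=\mathbb E[w_U\mid V]$ and $\bar\xi=\mathbb E[G\mid V]$. Jensen's inequality, (T3) and data processing give
$$\|X\bar w-\bar\xi\|_1\le k,\qquad\mathbb E\|\bar\xi\|^2\le2t. \tag{9}$$
By scaling, $\omega(ar)\le\max(1,a)\,\omega(r)$. Thus $\|B\bar w\|\le\max(1,\|\bar\xi\|)\,\omega(1)$, and
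$$Q(8)\le17\,\omega(1)^2. \tag{10}$$

We next show that
$$Q(t)\le Q(t/2)+16\mathcal R^2\qquad(t\ge8). \tag{11}$$
Given $V$, generate $y$ from (1) with parameter $\bar w/4$, fresh noise and the outliers of Lemma 2. The coupled vector $Y$ has conditional law $N(\bar\xi/4,I)$. By (9),
$$I(U;Y)\le I(V;Y)\le\tfrac12\mathbb E\|\bar\xi/4\|^2\le t/16.$$

Let $\chi$ be the indicator of $\{y\ne Y\}$. When $\chi=0$, the vector $y$ is determined by $Y$. The chain rule therefore gives
$$\begin{aligned}I(U;y)&\le I(U;Y)+I(U;\chi\mid Y)+I(U;y\mid Y,\chi)\\&\le t/16+\log2+\exp(-k)\,d\log10\\&\le t/16+2\le t/2.\end{aligned}$$
Since $G\to U\to V\to y$ is a Markov chain, $y$ is feasible in the definition of $Q(t/2)$, and $\mathbb E[B\bar w\mid y]=\mathbb E[Bw_U\mid y]$.

For each value of $V$, the parameter and outliers are allowed in the definition of $\mathcal R$. So $\mathcal R^2$ dominates the Bayes risk of this experiment:
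$$16\mathcal R^2\ge\mathbb E\|B\bar w\|^2-\mathbb E\big\|\mathbb E[B\bar w\mid y]\big\|^2\ge\mathbb E\|B\bar w\|^2-Q(t/2).$$
Taking the supremum over $V$ proves (11).

Let $\ell=\lceil\log_2d\rceil$. The choice $V=U$ is feasible at $t=8\cdot2^\ell$, because the entropy of $U$ is at most $d\log10$. Combining (8), (10) and (11),
$$\frac{W^2}{16}\le\mathbb E\|Bw_U\|^2\le Q(8\cdot2^\ell)\le17\,\omega(1)^2+16\ell\,\mathcal R^2\le C\log(2d)\,\mathcal R^2.\qquad∎$$

### B.4 Proof of Proposition 8

Let $F$ be admissible. By Jensen's inequality,
$$\mathbb E\max_F\langle f,G\rangle\ge\mathbb E\max_F\langle f,XX^TG\rangle\ge\mathbb E\|X^TG\|\ge c\sqrt n.$$
Also $\omega(1)\le k\max_F\|f\|_\infty+\max_F\|f\|$, and symmetry gives $\max_F\|f\|\le\sqrt{\pi/2}\,\mathbb E\max_F\langle f,G\rangle$. This proves the first inequality.

For the second, let $\xi=\mathbb E[G\mid U]$ with $U$ from Proposition 5. By (T3), $\mathbb E\|\xi\|^2\le5n$. Hence
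$$W\le4\,\mathbb E\,\omega(\|\xi\|)\le4\big(1+\mathbb E\|\xi\|/\sqrt n\big)\,\omega(\sqrt n)\le C\omega(\sqrt n).$$

For the third, let $a=Xw=b+\xi$ with $\|b\|_1\le k$ and $\|\xi\|\le r$. Let $T$ index the $k$ largest entries of $|a|$. Then $\|a_{T^c}\|_\infty\le\gamma\|w\|/k$, so
$$\theta\|w\|^2\le\|a_{T^c}\|^2=\langle a_{T^c},b+\xi\rangle\le(\gamma+r)\|w\|.\qquad∎$$

### B.5 Completion of the Proof

The middle inequality of Theorem 3 holds because $\mathcal G\subset\mathcal I$.

If $k\ge n$, the two parts of Proposition 4 with $s=2\sigma/\theta$ give the upper bound. Proposition 6 gives the lower bound without the factor $\theta$.

If $k<n$ and $B=I$, Proposition 8 gives $c\sqrt n\le W\le C\sqrt n/\theta$. Stage 1 has error at most $C\sigma\sqrt n/\theta$, and $\mathcal R(\mathcal G)\ge\sigma\sqrt n$ already without outliers. ∎

## Appendix C: Proof of Theorem 7

**Upper bound.** Let $F$ satisfy (4). Let $(\hat w,\hat z)$ minimize $\max_F\langle f,y-Xw-z\rangle$ over all $w$ and all $k$-sparse $z$. The minimum is attained, since the problem consists of finitely many linear programs bounded below. By the triangle inequality,
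$$\max_F\langle f,X(\hat w-w^\circ)+\hat z-z^\circ\rangle\le2\max_F\langle f,e\rangle.$$
By (4) with $T=\operatorname{supp}(\hat z-z^\circ)$, the left side is at least $\|B(\hat w-w^\circ)\|$. Now apply (T2) and take the infimum over $F$.

**Lower bound.** Take $\sigma=1$. Apply Lemma 1 with $g=0$ and
$$K_{(v,T)}=\{f:X^Tf=B^Tv,\ f_T=0\},\qquad v\in\mathcal N,\ |T|\le2k.$$
These sets are nonempty because $\theta>0$. As in (2), we may restrict to families that are odd in $v$. Doubling such a family gives a set satisfying (4), so the value in Lemma 1 is at least $W_0/2$.

The infimum of $\langle f,\xi\rangle$ over $K_{(v,T)}$ is finite only if $\xi=Xw+z$ with $z$ supported on $T$. In that case it equals $\langle v,Bw\rangle$. We thus obtain a random vector
$$\xi=\mathbb E[G\mid U]=Xw_U+z_1+z_2,\qquad\mathbb E\|Bw_U\|\ge W_0/2,$$
where $z_1$ and $z_2$ are $k$-sparse functions of $U$. By Jensen's inequality, $\xi$ is 1-sub-Gaussian.

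Consider $y=\xi-z_1=Xw_U+z_2$, and let $\hat v$ have worst-case error $R$ over $\mathcal S$. The first expression is an observation of the parameter $0$ with noise $\xi$, so $\mathbb E\|\hat v(y)\|\le R$. For each value of $U$, the second is a noiseless observation of $w_U$, so $\|\hat v(y)-Bw_U\|\le R$. Hence $W_0/2\le2R$. ∎
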